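# Calibrating Noise to Spanning Trees in Private Graph Analysis

Claude

*Autonomous unpublished manuscript*

### Optimal Release of Triangles, Squares and Arbitrary Motifs by Degree

## Abstract

We determine how much noise is needed to publish, under edge differential privacy, the number of copies of a motif for every assignment of degrees to its vertices. For triangles with degrees $x\ge y\ge z$, Proserpio, Goldberg and McSherry used Laplace noise of scale $6(x^2+y^2+z^2)/\epsilon$. We show that scale $4xyz/((y+z)\epsilon)=\Theta(xz/\epsilon)$ suffices. This is optimal up to a constant factor, even among approximately private mechanisms that release a single entry.

We prove matching upper and lower bounds for every connected motif. On large graphs the answer is given by a minimum spanning tree of the motif. We also release the whole $dK$-series, of all orders at once, with each $k$-vertex entry within a factor $2^{O(k)}$ of the best error for that entry alone. A factor $2^{\Omega(k)}$ is unavoidable.

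## 1. Introduction

The $dK$-series [16] describes a graph by counting its small connected subgraphs according to the degrees of their vertices. These counts are used to generate synthetic graphs, so they are natural targets for differential privacy (DP). Their joint sensitivity is unbounded, but one can hope for noise that depends only on the degrees named in each entry.

Sala et al. [19] obtained such noise for edges: scale $4\max(x,y)/\epsilon$ for endpoint degrees $x,y$. Proserpio, Goldberg and McSherry [18, Theorems 2 and 3] used their platform wPINQ to handle triangles and squares. To our knowledge, theirs are still the best degree-dependent bounds for these two tables. They gave neither lower bounds nor a noise formula for general motifs.

In this paper we improve both theorems by unbounded factors, extend them to all connected motifs, and prove that the new bounds are optimal entry by entry.

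### 1.1 Reducing noise with low-degree vertices

Adding an edge at a vertex of degree $x$ moves every triangle through that vertex to a new entry of the table. There can be about $x^2/2$ such triangles, which suggests quadratic noise. However, at most $xz$ of them contain a neighbor of degree $z$. An entry that names a small degree is therefore much less sensitive than its largest degree suggests.

This observation alone does not give a private table, because one vertex contributes to many entries. We show that no vertex can contribute heavily to all of them at once. If each subgraph is weighted by the reciprocal of the sensitivity of its own entry, then the total weight at a vertex is bounded in terms of the motif size alone.

### 1.2 Our results

Section 3 proves the Laplace scales below. The factor $1/\epsilon$ is omitted.

| Table | Scale in [18] | Our scale | Optimal order |
|---|---|---|---|
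| Triangles, $x\ge y\ge z$ | $6(x^2+y^2+z^2)$ | $\frac{4xyz}{y+z}$ | $xz$ |
| Squares, $v\ge x\ge y\ge z$ | $6(vx(v+x)+yz(y+z))$ | $\frac{8v^2xyz}{(v+x)(y+z)}$ | $vxz$ |
| Motif $H$, degrees $d$ | none | $O_H(d_{\max}\kappa(d))$ | $d_{\max}\kappa(d)$ |

Here
$$\kappa(d)=\min_T\ \prod_{u\in V(H)} d_u^{\deg_T(u)-1},$$
where $T$ ranges over the spanning trees of $H$. For triangles with degrees $(1000,10,10)$, the scale drops from $6{,}001{,}200/\epsilon$ to $20{,}000/\epsilon$.

Section 4 proves the last column against all $(\epsilon,\epsilon/10)$-DP mechanisms. For a $k$-vertex motif, it determines the optimal error on $n$-vertex graphs, up to factors depending only on $k$, for all $\epsilon\le1$ and $n\ge2(d_{\max}+k)$.

Section 5 releases all induced motifs together. It shows that the price of doing so, relative to spending the whole privacy budget on one entry, is $2^{\Theta(k)}$.

## 2. Typed Subgraphs and Privacy

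### 2.1 Types and error

Graphs are finite, simple and undirected. Two graphs are *neighbors* if they have the same vertices and differ in one edge. A mechanism $M$ is $(\epsilon,\delta)$-DP if
$$\Pr[M(G)\in A]\le e^\epsilon\Pr[M(G')\in A]+\delta$$
for all neighbors $G,G'$ and events $A$. It is $\epsilon$-DP if $\delta=0$ [7]. The *error* of an estimate is the supremum, over input graphs, of its root-mean-square error. Unless $n$ is specified, inputs of every size are allowed.

A *motif* is a connected graph $H$ on $k\ge2$ vertices. A *type* $\tau=(H,d)$ is a motif with integer labels $d_u\ge\deg_H(u)$, taken up to label-preserving isomorphism. A connected subgraph $F$ of $G$ with at least two vertices has a type $\tau(F)$, obtained by labelling each vertex $a$ with its degree $d_a$ in $G$.

We write $N_\tau(G)$ for the number of subgraphs of type $\tau$, and $I_\tau(G)$ for the number of induced ones. The counts $I_\tau$ form the $dK$-series.

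### 2.2 From vertex loads to privacy

Given weights $w(\tau)\ge0$, the *load* of a vertex $a$ is $\sum_{F\ni a}w(\tau(F))$. The following lemma abstracts the privacy argument for edges in [18, 19]. All Laplace variables in this paper are independent.

**Lemma 1.** *Suppose every vertex of every input graph has load at most $1$. Then releasing*
$$N_\tau+\mathrm{Laplace}\big(4/(\epsilon\, w(\tau))\big)$$
*for all $\tau$ with $w(\tau)>0$ is $\epsilon$-DP. Types of equal weight may be merged into one count before noise is added. The same holds for $I_\tau$, with loads summed over induced subgraphs.*

*Proof.* Let $G$ and $G'$ differ in the edge $ab$. Subgraphs avoiding both $a$ and $b$ contribute equally to the counts in the two graphs. The remaining subgraphs are covered by the loads of $a$ and $b$ in $G$ and in $G'$. Hence
$$\sum_\tau w(\tau)\,|N_\tau(G)-N_\tau(G')|\le4. \tag{1}$$
Merging types of equal weight cannot increase this sum. The output distributions differ in finitely many coordinates, and (1) bounds their likelihood ratio by $e^\epsilon$. The induced case is identical. ∎

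**Use in wPINQ.** For an edge set $E$, let $\Phi(E)$ give record $\tau$ the weight $w(\tau)N_\tau/4$. For a weighted edge set $A$, put
$$\Phi(A)=\int_0^\infty\Phi(\{ab:A(ab)>s\})\,ds,$$
following the level-set construction of `GroupBy` in [18]. Integrating (1) gives $\|\Phi(A)-\Phi(A')\|_1\le\|A-A'\|_1$. So $\Phi$ can be added to wPINQ as a stable transformation. As there, noise for empty entries can be drawn on demand.

## 3. Motif Analyses with Spanning Trees

### 3.1 Triangles by degree

Give a triangle with degrees $x\ge y\ge z$ the weight $(y+z)/(xyz)$. Since $y+z$ is the smallest sum of two of its degrees, the weight of a triangle $abc$ is at most
$$\frac{d_b+d_c}{d_ad_bd_c}=\frac1{d_a}\Big(\frac1{d_b}+\frac1{d_c}\Big).$$
Let $t_{ab}\le d_b$ be the number of triangles containing the edge $ab$. The load of a non-isolated vertex $a$ is then at most
$$\frac1{d_a}\sum_{b\sim a}\frac{t_{ab}}{d_b}\le1.$$
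Lemma 1 gives our first result.

**Theorem 1.** *Let $\Delta(x,y,z)$ be the number of triangles with degrees $x\ge y\ge z$. Releasing*
$$\Delta(x,y,z)+\mathrm{Laplace}\Big(\frac{4xyz}{(y+z)\,\epsilon}\Big)$$
*for all such triples is $\epsilon$-DP.*

The scale in [18] is at least $3x/(2z)$ times ours. By the AM–GM inequality, the ratio is also at least $3(x^2+2yz)/(x\sqrt{yz})\ge6\sqrt2$. Thus every entry improves by a factor greater than $8$.

### 3.2 Arbitrary motifs by degree

An *embedding* is an injective, edge-preserving map $\varphi:H\to G$. It gives $H$ the labels $d^\varphi_u=d_{\varphi(u)}$.

Let $G$ have $n$ vertices. For a rooted spanning forest $R$ of $H$ with $j$ roots, define
$$c_R(d)=n^{j-1}\prod_{v\text{ not a root}}d_{\mathrm{parent}(v)}.$$
This section uses only trees. Forests are needed in Section 4.

**Lemma 2.** *For every root $r$ of $R$ and every vertex $a$ of $G$,*
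$$\sum_{\varphi:\ \varphi(r)=a}\frac1{c_R(d^\varphi)}\le1.$$

*Proof.* Build a random map as follows. Send $r$ to $a$, and send each other root to a uniform vertex of $G$. Send each child to a uniform neighbor of its parent's image, aborting if there is none. Each embedding in the sum is produced with probability exactly $1/c_R(d^\varphi)$. ∎

For a spanning tree $T$, put $\kappa_T(d)=\prod_u d_u^{\deg_T(u)-1}$. When $T$ is rooted at $r$, the root has $\deg_T(r)$ children and every other vertex $u$ has $\deg_T(u)-1$. Hence $c_T(d)=d_r\kappa_T(d)$.

Let $\bar\kappa(d)$ be the harmonic mean of $\kappa_T(d)$ over all spanning trees. There are at most $k^{k-2}$ trees, so $\kappa\le\bar\kappa\le k^{k-2}\kappa$.

Average Lemma 2 over $T$ and sum over $r$. Each copy of $H$ is the image of exactly $|\mathrm{Aut}\,H|$ embeddings, so
$$\sum_{F\ni a,\ F\cong H}\frac{|\mathrm{Aut}\,H|}{d_a\,\bar\kappa(\tau(F))}\le k.$$
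The degree $d_a$ is at most the largest label of $F$. Therefore the weights $|\mathrm{Aut}\,H|/(k\,d_{\max}\bar\kappa(d))$ give load at most $1$, and Lemma 1 applies.

**Theorem 2.** *For any motif $H$ on $k$ vertices, releasing*
$$N_{(H,d)}+\mathrm{Laplace}\Big(\frac{4k}{|\mathrm{Aut}\,H|}\cdot\frac{d_{\max}\,\bar\kappa(d)}{\epsilon}\Big)$$
*for all types $(H,d)$ is $\epsilon$-DP. The same holds for $I_{(H,d)}$.*

**Example.** For a single edge this is exactly the scale of Sala et al. For the $k$-clique, the best tree is a star centered at the smallest label. The scale is then $O_k(d_{\max}d_{\min}^{k-2}/\epsilon)$. In general, the best tree is a minimum spanning tree for the edge costs $\ln d_u+\ln d_v$.

### 3.3 Squares by degree

Consider a 4-cycle with labels $d_1,d_2,d_3,d_4$ in cyclic order. Its four values of $\kappa_T$ are the products of adjacent labels, and it has eight automorphisms. The scale in Theorem 2 is therefore
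$$\frac{8\,d_{\max}}{(1/d_1+1/d_3)(1/d_2+1/d_4)\,\epsilon}.$$

The query in [18] merges all cyclic orders of the same four degrees. The two bracketed factors have a fixed sum, so their product is smallest when the two largest degrees are opposite. We give every cyclic order the weight of this worst one. Loads can only decrease, and Lemma 1 lets us merge the counts.

**Theorem 3.** *Let $\Box(v,x,y,z)$ be the number of 4-cycles with degrees $v\ge x\ge y\ge z$. Releasing*
$$\Box(v,x,y,z)+\mathrm{Laplace}\Big(\frac{8v^2xyz}{(v+x)(y+z)\,\epsilon}\Big)$$
*for all such quadruples is $\epsilon$-DP.*

This scale is at most $8vxz/\epsilon$. The scale in [18] is at least $6z(v^2+x^2)/\epsilon$, in whichever order the degrees are substituted. So every entry improves by a factor of at least $\frac34(v/x+x/v)$.

## 4. Optimality

### 4.1 Hard instances from allocations

Regard each edge of $H$ as two opposite arcs. An *allocation* for $(H,d)$ assigns a real number $m_{uv}\ge1$ to each arc $uv$, with
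$$\sum_v m_{uv}\le d_u\quad\text{for every }u.$$
It describes how a vertex playing the role of $u$ divides its degree among the adjacent roles. An *arborescence* is a spanning tree directed away from its root.

Appendix A turns any allocation into a lower bound.

**Lemma 3.** *Let $0<\epsilon\le1$ and $t=\lfloor1/\epsilon\rfloor$. Fix a $k$-vertex type $\tau=(H,d)$, a vertex $r$ and an allocation $m$. Add a vertex $o$ and arcs $ov$ for all $v\in V(H)$, with values $m_{ov}\ge1$ and $m_{or}\le t$. Let $Z$ be the minimum product of arc values over arborescences rooted at $o$.*

*If $n\ge d_{\max}+k+\sum_v m_{ov}$, then every $(\epsilon,\epsilon/10)$-DP estimate of $N_\tau$, or of $I_\tau$, on $n$-vertex graphs has error at least $Z/(3k4^k)$. This remains true if the count is merged with counts of other types having the same set of labels.*

### 4.2 The optimal error

Let $\beta_r$ be the minimum of $c_R(d)$ over rooted spanning forests in which $r$ is a root. Let $\beta_{\max}$ and $\beta_{\min}$ be the largest and smallest $\beta_r$, and define
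$$\mathcal E(d)=\min\{\beta_{\max}/\epsilon,\ n\,\beta_{\min}\}.$$

**Theorem 4.** *Let $H$ be a motif on $k$ vertices and let $0<\epsilon\le1$. On $n$-vertex graphs, the following hold for both ordinary and induced counts.*

1. *One $\epsilon$-DP mechanism estimates the counts of all types $(H,d)$, each with error at most $6k^{k+1}\mathcal E(d)$.*
2. *If $n\ge2(d_{\max}+k)$, every $(\epsilon,\epsilon/10)$-DP estimate of the single count of $(H,d)$ has error at least $\mathcal E(d)/(3k(8k)^k)$.*
3. *If $n\ge d_{\max}^2$, or if $H$ is a clique and $n\ge d_{\max}$, then*
$$\mathcal E(d)=\kappa(d)\cdot\min\{d_{\max}/\epsilon,\ n\,d_{\min}\}.$$

*Proof.* (1) For each copy of $H$ through $a$, choose an embedding $\varphi$ onto it, let $r=\varphi^{-1}(a)$, and choose a forest $R$ attaining $\beta_r$ for the labels $d^\varphi$. There are at most $k^{k+1}$ pairs $(r,R)$. By Lemma 2, the copies assigned to one pair contribute at most $1$ to $\sum_{F\ni a}1/\beta_{\max}(\tau(F))$. Lemma 1 therefore permits the scale $4k^{k+1}\beta_{\max}/\epsilon$, and the error is $\sqrt2$ times the scale.

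Summing Lemma 2 over $a$ also gives $N_{(H,d)}\le n\beta_{\min}$. For entries with $n\beta_{\min}\le\beta_{\max}/\epsilon$ we report $0$ instead. This choice does not depend on the input's edges.

(2) Choose $r$ with $\beta_r=\beta_{\max}$. Apply Lemma 3 with
$$m_{uv}=\frac{d_u}{\deg_H(u)},\qquad m_{ov}=\frac n{2k}\ \ (v\ne r),\qquad m_{or}=\min\Big\{t,\frac n{2k}\Big\}.$$
Its hypotheses hold because $n\ge2(d_{\max}+k)$.

Deleting $o$ from an arborescence leaves a rooted spanning forest $R$. Suppose $r$ is a root of $R$ and $m_{or}=t$. Since $t\ge1/(2\epsilon)$, the product of the $k$ arc values is at least $(2k)^{-k}c_R/\epsilon\ge(2k)^{-k}\beta_{\max}/\epsilon$. In every other case it is at least $(2k)^{-k}n\,c_R\ge(2k)^{-k}n\beta_{\min}$. Hence $Z\ge(2k)^{-k}\mathcal E(d)$.

(3) It suffices to show $\beta_r=d_r\kappa$. Trees give $\beta_r\le d_r\kappa$. Conversely, a forest with $j$ roots, one of which is $r$, satisfies
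$$c_R\ge n^{j-1}d_r\prod_u d_u^{\deg_R(u)-1}.$$
Extend $R$ to a spanning tree $T$ by adding $j-1$ edges of $H$. This multiplies the last product by at most $d_{\max}^{2(j-1)}$. So $d_r\kappa_T\le c_R$ when $n\ge d_{\max}^2$.

In a clique we can instead make every other root a child of $r$. This replaces each factor $n$ by $d_r\le n$. ∎

Taking $n$ large proves the last column of the table in Section 1.2. For squares, use the cyclic order with $v$ opposite $x$, for which $\kappa=xz$, and the last sentence of Lemma 3.

**Example.** For triangles and $n\ge2x+6$, the optimal error is $\Theta(\min\{xz/\epsilon,\ nz^2\})$.

The constant in Theorem 1 is also close to the best possible for Laplace noise. Suppose $x>y>z\ge2$ and $y+z-2$ divides $x$. Join an apex to all vertices of $x/(y+z-2)$ disjoint copies of $K_{y-1,z-1}$. Take two such graphs. An edge between their apexes changes $\Delta(x,y,z)$ by
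$$\frac{2x(y-1)(z-1)}{y+z-2}.$$
As $z\to\infty$, our scale is thus within a factor $2+o(1)$ of the Laplace scale required for this entry alone.

## 5. Releasing the Whole $dK$-Series

Theorem 4 treats one motif at a time, and its two bounds differ by a factor $k^{O(k)}$. For induced counts we now treat all motifs together and reduce this gap to $2^{O(k)}$.

We do so by calibrating the noise to the best allocation. Define
$$B_r(\tau)=\max_m\ \min_T\ \prod_{uv\in T}m_{uv},\qquad B(\tau)=\max_r B_r(\tau),$$
where $m$ ranges over allocations and $T$ over arborescences of $H$ rooted at $r$. Computing $\ln B_r$ is a concave maximization problem in fewer than $k^2$ variables.

### 5.1 Bounding the load

We need a lower bound on weighted arborescence counts. It is a case of known inequalities for stable polynomials [2, 3, 20], and Appendix B gives a short derivation.

**Lemma 4.** *Let $p_{uv}$ be the arc marginals of a probability distribution on the arborescences of $H$ rooted at $r$. Let $\theta_{uv}\ge0$ be positive wherever $p_{uv}>0$. Then*
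$$\sum_T\prod_{uv\in T}\theta_{uv}\ \ge\ e^{-(k-1)}\prod_{uv:\ p_{uv}>0}\Big(\frac{\theta_{uv}}{p_{uv}}\Big)^{p_{uv}},$$
*where the sum is over those arborescences.*

The next lemma is the main step.

**Lemma 5.** *For every graph $G$, vertex $a$ and $k\ge2$,*
$$\sum_S\frac1{B(\tau(G[S]))}\le(4e^3)^{k-1}<81^{k-1},$$
*where $S$ ranges over the $k$-sets containing $a$ that induce connected subgraphs.*

*Proof.* Give each arc $uv$ of $G$ an independent exponential time $\xi_{uv}$ of mean $1$. Almost surely the times are distinct.

An arc $uv$ inside $S$ is *early for $S$* if its time is smaller than that of every arc from $u$ to a vertex outside $S$. Call $S$ *exposed* if all its vertices can be reached from $a$ along early arcs. We bound the number of exposed sets from above, and the probability that a given set is exposed from below.

**Few sets are exposed.** Fix the times and an exposed set $S$. Run breadth-first search from $a$ along early arcs, scanning the arcs of each vertex in order of time. Let $j_i$ be the number of vertices discovered while scanning the $i$th vertex.

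The early arcs of a vertex form an initial segment of all its arcs in $G$. So these $j_i$ vertices are exactly its first $j_i$ undiscovered neighbors in $G$. It follows that $(j_1,\dots,j_k)$ determines $S$. These nonnegative integers sum to $k-1$, so at most $\binom{2k-2}{k-1}\le4^{k-1}$ sets are exposed.

**The probability of exposure.** Fix $S$ and write $\tau=(H,d)$ for its type, with $H=G[S]$. Since $H$ is induced, each $u\in S$ has exactly $s_u=d_u-\deg_H(u)$ neighbors outside $S$.

Consider $\sum_{uv}p_{uv}\ln m_{uv}$, where $m$ is an allocation and $p$ is the marginal vector of a distribution on arborescences rooted at $a$. This function is continuous, concave in $m$ and linear in $p$. Both domains are compact and convex. By the minimax theorem, some $p$ satisfies
$$\prod_{uv}m_{uv}^{\,p_{uv}}\le B_a(\tau)\quad\text{for every allocation }m. \tag{2}$$

Put $p_u=\sum_v p_{uv}$, so that $\sum_u p_u=k-1$. Define
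$$m_{uv}=1+\frac{s_u\,p_{uv}}{p_u},\qquad \theta_{uv}=\frac{p_{uv}}{m_{uv}},\qquad \theta_u=\max_v\theta_{uv},$$
with $m_{uv}=1$ when $p_u=0$. Then $m$ is an allocation, $\theta_{uv}\le p_{uv}$, and $s_u\theta_u\le p_u$.

The following two events are independent, and together they imply that $S$ is exposed.

- Every arc from a vertex $u\in S$ to the outside has time greater than $\theta_u$. This has probability $\exp(-\sum_u s_u\theta_u)\ge e^{-(k-1)}$.
- The arcs $uv$ inside $S$ with $\xi_{uv}\le\theta_{uv}$ form exactly an arborescence rooted at $a$.

The second event has probability
$$\exp\Big(-\sum_{uv}\theta_{uv}\Big)\sum_T\prod_{uv\in T}\big(e^{\theta_{uv}}-1\big)\ \ge\ e^{-(k-1)}\sum_T\prod_{uv\in T}\theta_{uv}.$$
By Lemma 4 and (2), this is at least
$$e^{-2(k-1)}\prod_{uv}m_{uv}^{-p_{uv}}\ge e^{-2(k-1)}/B_a(\tau).$$

So $S$ is exposed with probability at least $e^{-3(k-1)}/B(\tau)$. These probabilities sum to the expected number of exposed sets, which is at most $4^{k-1}$. ∎

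### 5.2 The price of releasing everything

Give each $k$-vertex type the weight $1/(162^{k-1}B(\tau))$. By Lemma 5, the load from induced subgraphs of all sizes is at most $\sum_{k\ge2}2^{-(k-1)}=1$. Lemma 1 therefore applies.

For $\epsilon\le1$, let $\mathrm{opt}(\tau)$ be the infimum of the error over $(\epsilon,\epsilon/10)$-DP estimates of $I_\tau$ alone. Take a root $r$ and an allocation attaining $B(\tau)$. Set $m_{or}=t$, and $m_{ov}=tB(\tau)$ for $v\ne r$. All arc values are at least $1$, so $Z\ge tB(\tau)$. Lemma 3 gives
$$\mathrm{opt}(\tau)\ge\frac{B(\tau)}{6k4^k\,\epsilon}.$$
Comparing this with the error of the Laplace noise proves the following.

**Theorem 5.** *Releasing*
$$I_\tau+\mathrm{Laplace}\big(4\cdot162^{k-1}B(\tau)/\epsilon\big)$$
*for every $k\ge2$ and every $k$-vertex type $\tau$ is $\epsilon$-DP. For $\epsilon\le1$, each entry has error at most $k\cdot648^k\cdot\mathrm{opt}(\tau)$.*

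We have not optimized the base, and for triangles and squares the explicit scales of Section 3 are preferable. Appendix C shows that exponential growth is necessary, even with correlated or data-dependent noise.

**Theorem 6.** *Let $k\ge38$ and $0<\epsilon\le1$. Every $(\epsilon,\epsilon/10)$-DP mechanism that estimates $I_\tau$ for all $k$-vertex types has, for some such $\tau$, error at least*
$$\frac{2^{\lfloor(k-5)/33\rfloor}}{680\,k}\cdot\mathrm{opt}(\tau).$$

## 6. Related Work

**Degree correlations.** The closest work is [18], from which we take the problem and the idea of weighting each subgraph by its own degrees. Joint degree distributions have also been released using smooth sensitivity [21] and non-uniform noise [4]. Third-order statistics are used for private graph synthesis in [11]. D'Silva et al. [6] bound the sensitivity of first- and second-order statistics under several neighbor relations. We know of no earlier entrywise optimality result for triangles or larger motifs.

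**Unlabelled counts.** Smooth and residual sensitivity [5, 14, 17] adapt the noise for a subgraph or join count to the input. In our tables an edge also relabels subgraphs that do not contain it, and infinitely many counts share one budget.

**Join size bounds.** For one fixed type, the counting bound behind Lemma 2 is a chain bound for a join under degree constraints. The product graph in Appendix A is a *normal database* in the sense of [1]. Im et al. [13] give a cut formulation of the corresponding linear program. Our additions are the closed form, the reduction to privacy, and the load bounds that hold across all types at once, chiefly Lemma 5.

**Extremal and counting tools.** Weighting each copy by a local extremal bound is known as localization in extremal graph theory; see Kirsch and Nir [15]. The encoding in Lemma 5 is the usual encoding of plane trees by numbers of children. Appendix B combines Gurvits's inequality [12] with a concavity argument from [3]. Appendix C uses the Hadamard reconstruction attack of Dwork and Yekhanin [8].

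## 7. Conclusions

For every fixed motif, the whole table of counts by degree can be released with only a constant factor more error than any single entry requires. On large graphs that error is $\Theta_H(d_{\max}\kappa(d)/\epsilon)$. For the full $dK$-series, the corresponding factor is $2^{\Theta(k)}$.

These guarantees concern edge privacy and the worst-case error of each entry. We leave open the exact exponential base, and how much further the noise can be reduced on a particular input graph.

## Appendix A. Proof of Lemma 3

**A two-point bound.** Let $\hat f$ be an $(\epsilon,\epsilon/10)$-DP estimate of a statistic $f$. Suppose $G_0$ and $G_1$ differ in at most $t$ edges and $|f(G_0)-f(G_1)|=\gamma$. Let $\pi_i$ be the probability that $|\hat f(G_i)-f(G_i)|\ge\gamma/2$.

Since $t\epsilon\le1$, group privacy gives $1-\pi_0\le e(\pi_1+1/10)$, and the same with the indices exchanged. Adding the two inequalities gives
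$$\frac{\pi_0+\pi_1}2\ge\frac{1-e/10}{1+e}>\frac16.$$
Therefore
$$\frac12\sum_{i=0}^1\mathbb E\big(\hat f(G_i)-f(G_i)\big)^2\ge\frac{\gamma^2}{24}. \tag{3}$$

**Duality.** We use the Edmonds–Fulkerson theorem [9, 10]. Consider a digraph with nonnegative arc costs in which every vertex is reachable from $o$. There are a laminar family $\mathcal L$ of nonempty vertex sets avoiding $o$, and numbers $\eta_S\ge0$ for $S\in\mathcal L$, such that:

- for each arc, the sum of $\eta_S$ over the sets it enters is at most its cost;
- $\sum_S\eta_S$ is the minimum cost of an arborescence rooted at $o$.

Apply this with costs $\ln m$, and put $q_S=\lfloor e^{\eta_S}\rfloor\ge e^{\eta_S}/2$. A laminar family on $k$ points has at most $2k-1$ nonempty members. So the set $\Omega=\prod_{S\in\mathcal L}[q_S]$ has size at least $2Z/4^k$.

**A product graph.** For $\omega\in\Omega$, let $\omega|_u=(\omega_S)_{S\ni u}$. The vertices of *class $u$* are the distinct pairs $(u,\omega|_u)$. For each $\omega$ and each edge $uv$ of $H$, join $(u,\omega|_u)$ to $(v,\omega|_v)$. This graph has three properties.

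- Class $u$ has $\prod_{S\ni u}q_S\le m_{ou}$ vertices.
- If $uv$ is an edge of $H$, a vertex of class $u$ has $\prod_{S\ni v,\ S\not\ni u}q_S\le m_{uv}$ neighbors in class $v$. It has no other neighbors, so its degree is at most $d_u$.
- Each $\omega$ gives an induced copy of $H$. These copies are distinct, because every $S$ is nonempty.

Add a clique on $d_{\max}+k$ new vertices. Join each vertex of class $u$ to enough clique vertices to make its degree exactly $d_u$. Add isolated vertices to reach $n$ vertices, and call the result $G$. All $|\Omega|$ copies now have type $\tau$. Every clique vertex has degree greater than $d_{\max}$.

**Changing the count.** Let $f$ be the count in the lemma. Choose $j\in\{1,\dots,k\}$ such that $d_r+j$ is not a label of $\tau$. Form $G'$ by joining each vertex of class $r$ to $j$ further clique vertices. Class $r$ has at most $t$ vertices, so this adds at most $kt$ edges.

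No subgraph counted by $f$ uses a clique vertex in either graph, and none uses a vertex of class $r$ in $G'$. All other vertices keep their neighborhoods. Hence $f(G)-f(G')\ge|\Omega|$.

Add the new edges in $k$ batches of at most $t$. Some batch changes $f$ by at least $|\Omega|/k$. By (3), the error is at least
$$\frac{|\Omega|}{k\sqrt{24}}\ge\frac{Z}{3k4^k}.\qquad∎$$

## Appendix B. Proof of Lemma 4

We use Gurvits's inequality [12, Example 2.3 and Corollary 2.5]. If $A_1,\dots,A_\ell$ are positive semidefinite $\ell\times\ell$ matrices with positive definite sum, then the coefficient of $x_1\cdots x_\ell$ in $\det(\sum_i x_iA_i)$ is at least
$$\frac{\ell!}{\ell^\ell}\ \inf_{x>0}\frac{\det(\sum_i x_iA_i)}{x_1\cdots x_\ell}.$$

Discard the arcs with $p_{uv}=0$, which can only decrease the left side of the lemma. No remaining arc enters $r$.

Put $\ell=k-1$. Let $b_{uv}\in\mathbb R^\ell$ be $\mathbf 1_v-\mathbf 1_u$ with coordinate $r$ deleted, and let
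$$L(\gamma)=\sum_{uv}\gamma_{uv}\,b_{uv}b_{uv}^{\mathsf T}.$$
By the matrix-tree theorem, $\det L(\gamma)$ is the sum of $\prod_{uv\in T}\gamma_{uv}$ over the sets $T$ of $\ell$ arcs that form a spanning tree when directions are ignored.

For $v\ne r$, let $A_v=\sum_u\theta_{uv}b_{uv}b_{uv}^{\mathsf T}$. The sum of these matrices is positive definite, since the remaining arcs contain a spanning tree. A spanning tree with exactly one arc entering each $v\ne r$ is an arborescence rooted at $r$. So the coefficient of $\prod_v x_v$ in $\det(\sum_v x_vA_v)$ is the sum we want to bound.

Fix $x>0$ and set $\gamma_{uv}=\theta_{uv}x_v$. Draw $T$ from the given distribution. Let $\gamma^{(T)}$ equal $\gamma_{uv}/p_{uv}$ on $T$ and $0$ elsewhere, so that $\mathbb E\,\gamma^{(T)}=\gamma$. Concavity of $\ln\det$ on positive definite matrices gives
$$\ln\det\Big(\sum_v x_vA_v\Big)\ \ge\ \mathbb E\ln\det L(\gamma^{(T)})\ =\ \sum_{uv}p_{uv}\ln\frac{\theta_{uv}}{p_{uv}}+\sum_{v\ne r}\ln x_v.$$
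The last equality uses $\sum_u p_{uv}=1$ for $v\ne r$. Gurvits's inequality and $\ell!/\ell^\ell\ge e^{-\ell}$ finish the proof. ∎

## Appendix C. Proof of Theorem 6

Put $L=\lfloor(k-5)/33\rfloor$, $P=16L$, $\ell=k-33L-2\ge3$ and $t=\lfloor1/\epsilon\rfloor$.

**The types.** The *core* is a path $v_0v_1\cdots v_{P+1}$, with $\ell$ leaves attached to $v_0$ and a vertex $u_i$ attached to $v_i$ for $1\le i\le P$. It has $k-L$ vertices. Label each $u_i$ with $2$, and every other vertex with its degree in the core.

For an $L$-set $J\subseteq[P]$ and $b\in\{1,2\}^J$, attach a new vertex $x_i$ with label $b_i$ to $u_i$ for each $i\in J$. This defines a $k$-vertex type $\tau(J,b)$.

**Each count alone is easy.** In any graph, a copy of $\tau(J,b)$ is determined by the image of $v_0$:

- $v_1$ is the only neighbor of $v_0$ of degree $3$, and its other neighbors are the leaves;
- for $1\le i\le P$, the two neighbors of $v_i$ other than $v_{i-1}$ are $u_i$, of degree $2$, and $v_{i+1}$, of a different degree;
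- $x_i$ is the remaining neighbor of $u_i$.

Conversely, a vertex in a given role leaves at most $12$ choices for the image of $v_0$. Moving towards $v_0$, there are at most $2\cdot2$ ways to reach the path and at most $3$ ways to take the first step along it. After that, each step goes to the only other neighbor whose degree is not $2$.

So each vertex lies in at most $12k$ copies. By Lemma 1, Laplace noise of scale $48k/\epsilon$ suffices for this count, and
$$\mathrm{opt}(\tau(J,b))\le68k/\epsilon. \tag{4}$$

**The counts together are hard.** For $\sigma\in\{1,2\}^P$, build a gadget from the core as follows. Attach a vertex $x_i$ to every $u_i$, attach one more leaf to $x_i$ when $\sigma_i=2$, and add an isolated vertex. The gadget contains one induced copy of $\tau(J,b)$ if $b=\sigma|_J$, and none otherwise.

Joining $v_0$ to the isolated vertex *switches the gadget off*. No vertex of degree $\ell+1$ remains, so all these counts become zero.

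Let $W$ be a $16\times16$ Hadamard matrix, and identify $[P]$ with $[L]\times[16]$. For $g\in[16]^L$, set $\sigma^g_{(l,j)}=1$ if $W_{j,g_l}=1$, and $\sigma^g_{(l,j)}=2$ otherwise.

For $X\in\{0,t\}^{[16]^L}$, let $G_X$ be the disjoint union of $t$ gadgets for each $\sigma^g$, switched off exactly when $X_g=0$. Changing one coordinate of $X$ changes $t$ edges.

For $h\in[16]^L$, put $J_h=\{(l,h_l):l\in[L]\}$. Then
$$Y_h:=\sum_{b\in\{1,2\}^{J_h}}(-1)^{|\{i:\,b_i=2\}|}\,I_{\tau(J_h,b)}(G_X)=\sum_g X_g\prod_{l=1}^L W_{h_l,g_l}.$$
That is, $Y=UX$, where $U=W^{\otimes L}$ and $U^{\mathsf T}U=16^L\,\mathrm{Id}$.

Suppose the mechanism estimates all these counts with error at most $\alpha$. Summing the estimates with the signs above gives $\hat Y_h$, which has error at most $2^L\alpha$ by Minkowski's inequality. Hence $\hat X=U^{-1}\hat Y$ satisfies
$$\mathbb E\|\hat X-X\|_2^2=16^{-L}\,\mathbb E\|\hat Y-Y\|_2^2\le4^L\alpha^2$$
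for every $X$.

On the other hand, $\hat X$ is a post-processing of a private output. Choose $X$ uniformly, and apply (3) to each coordinate with the others fixed. This gives
$$\mathbb E\|\hat X-X\|_2^2\ge16^Lt^2/24.$$
Therefore $\alpha\ge2^Lt/\sqrt{24}\ge2^L/(10\epsilon)$. Together with (4), this proves the theorem. ∎
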